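# Splitting Vertices: Optimal Mixing for Constrained Orientations of Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bubley and Dyer showed that reversing one edge at a time mixes in $O(m^3)$ steps on the sink- and source-free orientations of a graph with $m$ edges and minimum degree at least four. Their constraint excludes only the two extreme out-degrees. We ask how much of the remaining freedom the chain needs.

On loopless graphs of bounded maximum degree, it needs almost none. The mixing time is $\Theta(m\log m)$ even when in-degree and out-degree must differ by at most two at every vertex. This is the least tolerance that permits a move at a vertex of even degree. For sink- and source-free orientations we obtain the same optimal bound, and lower the minimum degree to three. The constants depend on the maximum degree, but the graph is otherwise arbitrary. Both results follow from a logarithmic Sobolev inequality, proved by conditioning on how edges are paired at vertices instead of on their directions.

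## 1 Introduction

Among the first applications of path coupling was a chain on the orientations of a graph in which no vertex is a sink or a source [4, Section 3.3]. A step tries to reverse a random edge. When all degrees are at least four, the coupling does not expand distances, and this gives a mixing time of $O(m^3\log\varepsilon^{-1})$. The argument fails at degree three, where a vertex must have out-degree one or two.

That case can be read in another way: every vertex is as nearly balanced as parity allows. So it is natural to ask whether the chain mixes quickly when *every* vertex, of whatever degree, is held this close to balance. Exact balance is too much, since no edge of an Eulerian orientation can be reversed.

McQuillan [15] gave an fpras for a class of problems that includes counting sink- and source-free orientations. His method of *winding*, developed further in [13], uses a different chain, which passes through defective states. Optimal mixing results now usually come from spectral independence [2, 9]. See [7, 8] for constraints on vertex degrees that permit the empty edge set. That approach needs weak correlations under every conditioning, an obstacle noted for sink-free orientations in [1]. Here the requirement fails badly. In a prism, direct all rungs from the first cycle to the second. Only four sink- and source-free orientations remain, and a single edge determines a whole cycle.

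In Section 2 we prove a convergence theorem by conditioning on different variables. We split each vertex at random into pairs of edges and single edges. Fixing the splitting at some vertices merely joins edges end to end, and favours no direction. In Section 3.1 we apply the theorem to nearly balanced orientations, and in Section 3.2 to sink- and source-free orientations. For bounded degree, the latter result replaces $O(m^3)$ by $\Theta(m\log m)$ and includes degree three. We know of no previous near-linear bound for either chain on general bounded-degree graphs. Section 3.3 treats spin ice.

Several ingredients are borrowed. Random pairings appear in loop algorithms [11] and in work on the six-vertex model [5]. Our splittings are a variant of McQuillan's 2-decompositions, and the exchange in Lemma 2 is his winding, which descends from [14]. Lemma 3 is the argument of [3, 9], and [3] also factorizes entropy in an enlarged state space. What we add is the choice of conditioning, the bound on the size of the exchange, and the passage back to single reversals.

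### 1.1 Notation and preliminaries

Let $G=(V,E)$ be a loopless graph with $n$ vertices, none isolated, and $m$ edges. Parallel edges are allowed. An orientation $x$ gives sign $+1$ to the tail half of each edge and $-1$ to its head half. The signs at $v$ form a *pattern* $x_v$. Their sum $q$, which is out-degree minus in-degree, is the *charge*.

A *weight* of arity $d$ and *radius* $r$, where $0\le r\le d$ and $r\equiv d \pmod 2$, is a function $F\ge0$ on $\{\pm1\}^d$ that depends only on $|q|$ and is positive exactly when $|q|\le r$. A vertex is *full* if $q=r$, and *empty* if $q=-r$. A half-edge is *movable* if changing its sign alone leaves $F$ positive. For $r\ge1$, the immovable half-edges are those of minority sign at full or empty vertices.

Given weights of positive radius, let
$$\mu(x)\propto\prod_{v}F_v(x_v),$$
with support $\Omega$. This is non-empty, because every graph has an orientation with all $|q|\le1$. The chain $\mathcal M$ chooses an edge and a direction uniformly at random, and accepts the resulting $x'$ with probability $\min\{1,\mu(x')/\mu(x)\}$.

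A *trail* $Q$ is a walk with distinct edges, which need not respect their directions. Its length is $|Q|$. A *passage* is the pair of half-edges by which it goes through a vertex between consecutive edges. We write $x^Q$ for $x$ with $Q$ reversed, and put
$$\nabla_Qg(x)=g(x^Q)-g(x),\qquad \mathcal E(g)=\sum_{x\in\Omega}\mu(x)\sum_{e:\,x^e\in\Omega}(\nabla_eg(x))^2 .$$

Let $\operatorname{Ent}f=\mathbf E[f\ln f]-\mathbf Ef\ln\mathbf Ef$. We use the standard facts that Ent is convex and tensorizes over independent coordinates. Also, a lazy reversible chain with log-Sobolev constant $\alpha$ is within variation distance $\varepsilon$ of equilibrium after $O(\alpha^{-1}(1+\ln\ln\mu_{\min}^{-1}+\ln\varepsilon^{-1}))$ steps [10].

## 2 A convergence theorem

A *cell* is a partition of the half-edges at a vertex into singletons and pairs, each pair being labelled *like* or *unlike*. We identify it with the set of patterns in which like pairs have equal signs and unlike pairs have opposite signs. A weight $F$ *splits* if
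$$F=\sum_M w(M)\mathbf 1_M,\qquad w\ge0,$$
where $w(M)>0$ for every cell made of $r$ singletons and $(d-r)/2$ unlike pairs.

Fixing the signs $\zeta$ of some half-edges gives a *double* of $F$, namely $\xi\mapsto F(\xi,\zeta)F(-\xi,\zeta)$. If non-zero, this is again a weight, possibly of radius zero. We call $F$ *admissible* if it has positive radius, and it and all its non-zero doubles split.

**Theorem 1** *Let $\mathcal F$ be a finite set of admissible weights. There is a constant $C=C(\mathcal F)$ such that, for every loopless graph with weights from $\mathcal F$ and every $g:\Omega\to\mathbb R$,*
$$\operatorname{Ent}_\mu(g^2)\le C\,\mathcal E(g).$$
*Hence, for $\varepsilon\le1/2$, the chain $\mathcal M$ is within $\varepsilon$ of $\mu$ after $O_{\mathcal F}(m\ln(m/\varepsilon))$ steps, from any starting state.*

The proof has three stages. We show first that the cells at different vertices are weakly correlated, however many other cells are fixed. Next, once most cells are fixed, the others fall into small independent clusters. This reduces the problem to reversing trails. Finally, we reverse each trail one edge at a time, with bounded congestion.

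Throughout, $C$ denotes constants depending only on $\mathcal F$, and $\Delta\ge2$ bounds the arities. We may assume that $\mathcal F$ contains the constant weight of arity one. Fix a splitting of every weight and double. A *random cell* for a pattern $\xi$ takes the value $M\ni\xi$ with probability $w(M)/F(\xi)$. Let $\delta\in(0,1/2]$ be a lower bound on the non-zero probabilities of this kind.

**Lemma 1 (Stopping)** *Let $M$ be a random cell for $\xi$.*

1. *Every immovable half-edge lies in an unlike pair of $M$. If $r\ge1$, every pair has a movable member.*
2. *Let $h$ be movable. Condition on the partners of some immovable half-edges, none of these partners being $h$. Then $h$ is a singleton with probability at least $\delta$.*

**Proof:** Changing a singleton, or both members of a pair, keeps the pattern in $M$. Changing one member of a like pair gives an intermediate charge. For $r\ge1$, immovable half-edges all have the same sign. This proves the first part.

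For the second, the half-edges other than $h$ have total charge at most $r-1$ in absolute value. They therefore include at least $(d-r)/2$ of each sign. There are at most $(d-r)/2$ immovable half-edges, so the given pairs extend to $(d-r)/2$ unlike pairs avoiding $h$. The cell with exactly these pairs has positive weight. □

### 2.1 A coupling

Fixing cells will produce a slightly more general object than an oriented graph. A *network* is a graph, possibly with loops, with weights from $\mathcal F$, in which each edge prescribes either equal or opposite signs for its two halves. We define $\mu$ as before. Reversing an edge changes both its signs. Write $\mu^\sigma$ for $\mu$ conditioned on the pattern $\sigma$ at a chosen vertex $o$.

**Lemma 2 (Coupling)** *In any network, let $\sigma,\tau$ be patterns of positive probability at $o$. Then $\mu^\sigma$ and $\mu^\tau$ can be coupled so that all disagreeing edges lie within a connected set of vertices, containing $o$, of expected size at most $C$. Moreover $\mu(x_o=\sigma)\ge1/C$.*

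**Proof:** Take independent $X\sim\mu^\sigma$ and $Y\sim\mu^\tau$. At $v\ne o$, the product $F_v(X_v)F_v(Y_v)$ is a double of $F_v$, evaluated at the restriction of $X$ to the half-edges where $X$ and $Y$ differ. Choose independently a random cell for each such restriction. The pairs link the disagreeing edges into trails.

Explore the trails leaving $o$ one after another, in a fixed order. Let $\mathcal V$ consist of $o$ and the vertices visited. Reversing all these trails in both $X$ and $Y$ preserves the cells, their weights and the course of the exploration. It also exchanges $\sigma$ and $\tau$. So the new value of $X$ has law $\mu^\tau$. We must show that $\mathbf E|\mathcal V|\le C$.

*Discordant vertices.* Call $v\ne o$ *discordant* if $X$ and $Y$ have different charges there. Consider the first time that the exploration enters a vertex by a half-edge which is movable for the double. By Lemma 1, the current trail ends there with conditional probability at least $\delta$. At most $\Delta$ trails end, so the expected number of vertices ever entered in this way is at most $\Delta/\delta$.

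Suppose a visited discordant vertex is never so entered. Then no explored trail ends there, and all its passages are unlike pairs, entered on the minority sign. After the exchange its charges are unaltered, and it is entered on the majority sign, which is movable. Applying the same bound to $(\tau,\sigma)$ gives
$$\mathbf E\,\#\{v\in\mathcal V: v\text{ discordant}\}\le2\Delta/\delta. \tag{1}$$

*Escape trails.* Given $Y$, call a half-edge at $v$, not belonging to a loop, *free* if $F_v$ stays positive when we change its sign and reverse a suitable set of loops at $v$. Otherwise call it *blocked*.

If $v$ has a blocked half-edge, then $v$ is full or empty, and no loop at $v$ has two majority signs. In that case the blocked half-edges are the minority ones and the free half-edges are the majority ones. Their numbers satisfy $b_v<f_v$.

At every vertex, independently of the cells, pair the blocked half-edges with free ones by a uniformly random injection. Every vertex with a non-loop edge has an unpaired free half-edge. Its *escape trail* starts along one of these, and follows the pairs until it first arrives somewhere by a free half-edge. Escape trails use each edge at most once in each direction. Hence at most $\Delta+1$ of them contain any given vertex.

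An *exit* from $u$ is a trail $W$ of non-loop edges that never returns to $u$, begins and ends with free half-edges, and goes from blocked to free at each passage. Let $p_Y(W)$ be the probability that all its passages are chosen pairs.

Charge each $v\in\mathcal V\setminus\{o\}$ to the earliest visited vertex $u$ on its escape trail. That trail avoids the set $A$ of vertices visited before $u$, and it supplies an exit from $u$. If it does not end at $u$, take the part after its last visit to $u$. Otherwise take its last edge, backwards.

Let $\rho_{u,A}(X,Y)$ be the probability that the vertices visited before $u$ are exactly those of $A$. This depends only on the patterns at $A$. We have
$$\mathbf E|\mathcal V|\le C+C\sum_{u\ne o,\,A}\mathbf E\Big[\mathbf 1\{u\text{ not discordant}\}\,\rho_{u,A}(X,Y)\sum_Wp_Y(W)\Big], \tag{2}$$
where $W$ runs over exits from $u$ avoiding $A$, and the first term accounts for (1).

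*Making $u$ discordant.* Obtain $Y'$ from $Y$ by reversing $W$ and suitable loops at its two ends. Only the charges at the ends can change, so $\mu^\tau(Y)\le C\mu^\tau(Y')$. An odd number of signs change at $u$, so $u$ becomes discordant. The patterns at $A$, and hence $\rho_{u,A}$, are unaltered.

Given $u$ and $Y'$, we claim that $\sum p_Y(W)\le C$, summed over all $(Y,W)$ that produce $Y'$. Trace $W$ from $u$ in $Y'$. At a vertex $v$ other than its ends, $b_v$ and $f_v$ can be read from $Y'$, and $W$ leaves by a minority half-edge. After $i$ earlier passages at $v$ there are at most $b_v-i$ ways to leave, while $p_Y(W)$ has a factor $1/(f_v-i)$. The product is at most $1-1/\Delta$.

When $|W|=L$, there are at most $C(L+1)^\Delta$ ways to specify the first edge, the reversed loops, and the positions and continuations of any passages at the final vertex. The sum is thus at most $C\sum_L(L+1)^\Delta(1-1/\Delta)^{L}\le C$.

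It follows that the sum in (2) is at most $C$ times the left side of (1). This proves the first assertion.

By Markov's inequality, with probability at least $1/2$ the coupled states agree outside a ball of bounded radius about $o$. A given state agrees in this way with boundedly many others, all of comparable weight. Hence $\mu(x_o=\tau)\le C\mu(x_o=\sigma)$, and we sum over $\tau$. □

### 2.2 Fixing the cells

Return to $G$. Choose $x\sim\mu$, and then independent random cells $M_v$ for the patterns $x_v$. The joint law is proportional to $\prod_v w_v(M_v)\mathbf 1\{x_v\in M_v\}$.

For $B\subseteq V$, the pairs at vertices outside $B$ link the edges into trails, which we call *$B$-wires*. Given $M_{V\setminus B}$, one sign determines the orientation of each wire. The wires with no end in $B$ have independent uniform signs. The others, independently, form a network on $B$, with an extra vertex of arity one wherever a wire ends at a singleton.

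For a function $\phi\ge0$ of $M$, write $\operatorname{Ent}_B\phi=\operatorname{Ent}(\phi\mid M_{V\setminus B})$. The next lemma is due in essence to [9]. We give a proof because that paper has a standing connectivity assumption.

**Lemma 3 (Block factorization)** *There are constants $\kappa$ and $\ell\ge4$ with the following property. If $\ell\le j\le|A|$ and $B$ is a uniformly random $j$-subset of $A\subseteq V$, then*
$$\operatorname{Ent}_A\phi\le(4|A|/j)^\kappa\,\mathbf E[\operatorname{Ent}_B\phi\mid M_{V\setminus A}].$$

**Proof:** Fix any set of cells, and apply Lemma 2 to the resulting network. Every possible value of a remaining cell has probability at least a constant $b>0$. Let $t_{uv}$ be the largest variation distance between the laws of $M_v$ given two values of $M_u$. Conditioning on $M_u$ gives a mixture of the laws $\mu^\sigma$, and cells can be coupled wherever patterns agree. So $\sum_{v\ne u}t_{uv}\le\eta$ for a constant $\eta$.

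Let $\pi$ be the law of $M_A$ given $M_{V\setminus A}$, and normalize so that $\nu=\phi\pi$ is a probability distribution. Reveal the cells of $A$ in random order under $\nu$. Let $d_i$ be the expected conditional relative entropy, with respect to $\pi$, of the next cell when $i$ remain. By the chain rule, we must compare $\sum_{i\le|A|}d_i$ with $\sum_{i\le j}d_i$.

Condition on a stage with $i$ cells remaining. Let $\phi_v$ be the density of the marginal of $\nu$ at $v$. Let $D_v$ and $D_{uv}$ be the relative entropies of the one- and two-cell marginals. The variational formula for entropy gives
$$D_{uv}\ge D_u+D_v-\ln\mathbf E_\pi[\phi_u\phi_v]\ge D_u+D_v-\operatorname{Cov}_\pi(\phi_u,\phi_v).$$
The covariance is at most $\min\{t_{uv},t_{vu}\}\operatorname{osc}\phi_u\operatorname{osc}\phi_v$, where osc is maximum minus minimum. Pinsker's inequality gives $(\operatorname{osc}\phi_v)^2\le2D_v/b^2$. Averaging over $u\ne v$, with $a=2\eta/b^2$, we obtain
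$$d_{i-1}\ge\big(1-a/(i-1)\big)d_i .$$
Take $\ell=\lceil4a\rceil+4$. Iteration gives $d_i\le(4|A|/j)^{2a}d_{i'}$ whenever $j/2\le i'\le j<i$. Averaging over $i'$ and summing over $i$ proves the lemma with $\kappa=2a+1$. □

### 2.3 Counting trails

We say that $M$ *follows $Q$ outside $B$* if every passage of $Q$ at a vertex not in $B$ is a pair of $M$. Let $p_z(Q,B)$ be the probability of this, given $x=z$.

Fix an edge $e$ of $Q$. A vertex outside $B$ is *leaky* if, in some passage there, the half-edge nearer to $e$ along $Q$ is movable in $z$. Let $\gamma$ be the number of leaky vertices. Fix $s\in(0,1]$ so small that $1+s\Delta^\Delta\le(1-\delta)^{-1/(4\Delta)}$.

**Lemma 4 (Trails)** *For any $z\in\Omega$, $e\in E$ and $k\le L$,*
$$\sum_{Q,B}s^{|B|}(1-\delta)^{-\gamma}p_z(Q,B)\le C(1-\delta)^{-L/(4\Delta)},$$
*where $Q$ runs over trails of length $L$ with $k$th edge $e$, and $B\subseteq V(Q)$.*

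**Proof:** Fix the direction in which $e$ is traversed. Grow a trail from $e$, first by $L-k$ edges forwards and then by $k-1$ edges backwards. Mark each new vertex with probability $s'/(1+s')$, where $s'=s\Delta^\Delta$. Leave a marked vertex by a uniformly random half-edge, and an unmarked vertex by the partner in $M$. The process fails if a required partner does not exist, or if an edge is repeated.

It produces $Q$, with marked set $B$, with probability at least $s^{|B|}(1+s')^{-L-1}p_z(Q,B)$. The first time it must continue from a movable half-edge at any given unmarked vertex, it fails with conditional probability at least $\delta$, by Lemma 1. So $\mathbf E[(1-\delta)^{-\gamma};\text{ success}]\le1$, and the lemma follows. □

Let $U$ be a uniformly random set of $\lceil\theta n\rceil$ vertices. Let $\Gamma$ be the graph on $U$ whose edges are the $U$-wires with both ends in $U$. Its *clusters* are its 2-edge-connected components: two vertices share a cluster when they lie on a common closed trail. Let $K_v$ be the cluster of $v$, with $K_v=\emptyset$ if $v\notin U$.

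**Lemma 5 (Clusters)** *Given $U$ and $M_{V\setminus U}$, the cells in different clusters are independent. For every $k\ge1$ there is $\theta\in(0,1)$, depending only on $k$ and $\mathcal F$, such that $\mathbf E[|K_v|^k\mid x]\le C$ for all $v$ and $x$, provided $\theta n\ge1$.*

**Proof:** Given all the cells, each open $\emptyset$-wire has two consistent orientations, and each closed one has two or none. The number of open wires is half the number of singletons. So the law of $M_U$ is a product of single-vertex factors and of factors for closed wires. A closed wire meeting $U$ is a closed trail of $\Gamma$, and therefore involves one cluster only. This proves independence.

If no closed trail of $\Gamma$ through $v$ has more than $j\ge1$ vertices, then $|K_v|\le\Delta^j$. Also $\mathbf P(B\subseteq U)\le(2\theta)^{|B|}$. Hence
$$\mathbf E[|K_v|^k\mid x]\le1+\sum_{Q,B}(2\theta\Delta^k)^{|B|}p_x(Q,B),$$
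summed over trails $Q$ in $G$ from $v$ to $v$, and sets $B$ with $v\in B\subseteq V(Q)$.

A trail of length $L$ has at least $L/\Delta$ vertices. Suppose $p_x(Q,B)>0$. By Lemma 1, for one of the two directions of $Q$ we have $\gamma\ge(L/\Delta-|B|)/2$, measured from the first edge. Choose $\theta$ with $2\theta\Delta^k\le s(1-\delta)^{1/2}$. In that direction, the summand is at most
$$(1-\delta)^{L/(2\Delta)}\,s^{|B|}(1-\delta)^{-\gamma}p_x(Q,B).$$
Lemma 4 now bounds the whole sum by a convergent geometric series. □

### 2.4 Reversing a trail

Call a passage like or unlike according to its signs in $x$. The *loose* half-edges of a trail are its two end half-edges and those in its like passages. The trail is *safe* in $x$ if changing the signs of any set of loose half-edges keeps every charge within its radius.

**Lemma 6 (Routing)** *Let $\lambda=(1-\delta)^{-1/(8\Delta)}$. Then*
$$\sum_{x\in\Omega}\mu(x)\sum_{Q,B}\lambda^{|Q|}p_x(Q,B)(\nabla_Qg(x))^2\le C\,\mathcal E(g),$$
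*where $Q$ runs over trails safe in $x$, and $B$ over subsets of $V(Q)$ of size at most $\ell$.*

**Proof:** Suppose $p_x(Q,B)>0$. Call a vertex of $Q$ *good* if it is neither an end nor in $B$, and has a passage whose first half-edge is movable in $x$. By Lemma 1, we can traverse $Q$ in a direction giving at least $(L/\Delta-\ell-2)/2$ good vertices, where $L=|Q|$. Write it as $v_0,e_1,v_1,\dots,e_L,v_L$. Let $x_i$ be $x$ with $e_1,\dots,e_i$ reversed.

*The route.* Cut $Q$ at its like passages. Each segment is directed, and we reverse the segments in order. We describe a segment pointing forwards. For one pointing backwards, interchange "full" and "empty".

Suppose we have reached $x_i\in\Omega$ within the segment. We maintain two conditions in $x_i$:

- $v_i$ is not empty;
- some later position of the segment is at a vertex that is not full.

At the start of the segment, both follow from safety.

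Let $u$ be the vertex at the first such later position. Let $j$ be the last position of the segment such that $v_j=u$ and each of $v_{i+1},\dots,v_j$ is either $u$ or full. Reverse $e_j,e_{j-1},\dots,e_{i+1}$ in turn.

Each resulting state is obtained from $x_i$ by moving one unit of out-degree to $u$. It comes from $u$ itself, from $v_i$, or from a full vertex. So every such state is in $\Omega$, and $u$ is not empty in $x_j$.

It remains to check the second condition when the segment is unfinished. If its final vertex is not $u$, that vertex is still not full. If it is $u$, the maximality of $j$ provides a later non-full vertex different from $u$. Thus the route reaches $x^Q$, reversing each edge once.

*The congestion.* Just before $e_k$ is reversed, the state $z$ differs from $x$ on $e_1,\dots,e_i$ and $e_{k+1},\dots,e_j$, where $i<k\le j$. Put
$$B'=B\cup\{v_0,v_L,v_i,v_k,v_j\}.$$
Outside $B'$, the patterns of $x$ and $z$ differ only by whole passages. They therefore lie in the same cells among those having these passages as pairs. Since $|B'|\le\ell+5$,
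$$\mu(x)p_x(Q,B)\le C\mu(z)p_z(Q,B').$$

We claim that every good vertex $v\notin B'$ is leaky in $z$, measured from $e_k$. If $v$ has a like passage, this follows from Lemma 1. Otherwise $v$ has the same charge in $x$, $x_i$ and $z$. Its good passage cannot be strictly between positions $i$ and $j$, because passages there are at $v_j$ or begin with a half-edge immovable in $x_i$. If the passage comes after $j$, it is unchanged. If it comes before $i$, it has been reversed, and the half-edge nearer to $e_k$ now carries the movable sign. This proves the claim, and so $\gamma\ge L/(2\Delta)-C$.

By Cauchy–Schwarz, $(\nabla_Qg(x))^2$ is at most $L$ times the sum of the squared increments along the route. Given $z$, the data $Q,i,j,k$ determine $x$, and $B'$ leaves boundedly many choices for $B$. By Lemma 4, the total coefficient of $\mu(z)(\nabla_eg(z))^2$ is at most
$$C\sum_LL^4\lambda^L(1-\delta)^{L/(2\Delta)}(1-\delta)^{-L/(4\Delta)}\le C. \qquad\square$$

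### 2.5 Proof of Theorem 1

Put $f=g^2$ and $\phi=\mathbf E[f\mid M]$, so that
$$\operatorname{Ent}f=\mathbf E\operatorname{Ent}(f\mid M)+\operatorname{Ent}\phi .$$
Choose $k>1$ with $\delta^{-1/k}\le\lambda$, and take $\theta$ from Lemma 5 for the exponent $\kappa k$. If $n<\ell/\theta$, use $U=V$ instead. The moment bound of Lemma 5 is then trivial, with a larger constant.

*Reduction to bounded sets.* Let $\mathcal G_B$ record $M_{V\setminus B}$ and the signs of the $B$-wires with no end in $B$. Put $H_B=\operatorname{Ent}(f\mid\mathcal G_B)$. Given $M_{V\setminus B}$, those signs are independent of everything else. Jensen's inequality and convexity therefore give
$$\operatorname{Ent}_B\phi\le\mathbf E[H_B\mid M_{V\setminus B}].$$
Next, assign each $\emptyset$-wire to one of its vertices, and tensorize over the resulting groups. Expected conditional entropy increases when we condition on less, so
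$$\mathbf E\operatorname{Ent}(f\mid M)\le\sum_v\mathbf EH_{\{v\}}.$$

By Lemma 3, $\operatorname{Ent}\phi\le C\,\mathbf E\operatorname{Ent}_U\phi$. Tensorize over the clusters, and apply Lemma 3 with $j=\ell$ to each cluster of size at least $\ell$. Altogether,
$$\operatorname{Ent}f\le C\sum_{1\le|B|\le\ell}\mathbf E[\omega(B)H_B]. \tag{3}$$
Here $\omega$ gives mass one to each singleton. In addition, for each cluster $K$, it spreads mass $|K|^\kappa$ evenly over the subsets of $K$ of size $\min\{\ell,|K|\}$. Thus $\omega(B)$ depends only on $U$ and $M_{V\setminus B}$, and
$$\sum_{B\ni v}\omega(B)\le1+|K_v|^\kappa. \tag{4}$$

*Reduction to trails.* Let $\mathcal T(B)$ be the set of trails that meet $B$, are safe in $x$, and are followed by $M$ outside $B$. We claim that, for $|B|\le\ell$,
$$H_B\le C\,\mathbf E\Big[\sum_{Q\in\mathcal T(B)}(\nabla_Qg(x))^2\Bigm|\mathcal G_B\Big]. \tag{5}$$

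Given $\mathcal G_B$, there are at most $2^{\ell\Delta}$ possible orientations, each of probability at least $1/C$. So $H_B\le C\max(g(X)-g(Y))^2$, over pairs of them. The difference between $X$ and $Y$ is a union of at most $\ell\Delta$ wires. At each vertex of $B$, join incoming to outgoing disagreeing edges of $X$ for as long as possible. Reverse the resulting open trails and closed trails one at a time.

Let $Q$ be one of them, and $y$ the current state. Outside $B$, loose half-edges are singletons or lie in like pairs of $M$. Changing any of them gives a charge between two charges attained in the cell. In $B$, the unjoined half-edges at a vertex all have one sign. Changing any of them gives a charge between those of $X$ and $Y$. Hence $Q$ is safe if it is open. It is also safe if it is closed and has a like passage, at which we cut it.

Otherwise $Q$ is closed and directed. Cut it at some $u\in B$. If $u$ is neither full nor empty, $Q$ is safe. So suppose $u$ is full, the empty case being symmetric.

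Construct a directed trail $W$ from $u$, edge-disjoint from $Q$, which stops at the first vertex that is not full. At a full vertex outside $B$, the arriving half-edge is immovable, and we leave by its partner in $M$. That partner is unused, since $M$ follows both $Q$ and $W$ there. At a full vertex in $B$, outgoing edges outnumber incoming ones, so an unused one is available.

The concatenation $QW$ is safe in $y$, and $W$ is safe in $y^Q$. Both are followed by $M$ outside $B$, and
$$|\nabla_Qg(y)|\le|\nabla_{QW}g(y)|+|\nabla_Wg(y^Q)|.$$
Both $y$ and $y^Q$ are possible given $\mathcal G_B$. This proves (5).

*Conclusion.* Substitute (5) into (3), and group the terms by $Q$ and $B_0=B\cap V(Q)$. Pick $v\in B_0$. By (4), Hölder's inequality and Lemma 5, the coefficient of $\mu(x)(\nabla_Qg(x))^2$ belonging to $B_0$ is at most
$$C\,\mathbf E\big[(1+|K_v|^\kappa)\mathbf 1\{M\text{ follows }Q\text{ outside }B_0\}\bigm|x\big]\le C\,p_x(Q,B_0)^{1-1/k}.$$
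A non-zero $p_x(Q,B_0)$ is at least $\delta^{|Q|}$, so this is at most $C\lambda^{|Q|}p_x(Q,B_0)$. Lemma 6 now gives $\operatorname{Ent}(g^2)\le C\mathcal E(g)$.

Finally, $\mathcal M$ is lazy and reversible, its Dirichlet form is at least $\mathcal E(g)/(Cm)$, and $\ln\mu_{\min}^{-1}\le Cm$. The mixing bound follows. □

**Remark:** The order $m\log m$ is optimal. Hayes and Sinclair [12, Theorem 1.1] prove a lower bound of this order for every ergodic, local, reversible single-site dynamics on a bounded-degree graph with $m$ sites, provided each site can take two values. We apply this to the line graph of $G$. The proviso holds because $\Omega$ is closed under reversing all edges. ○

## 3 Applications

Admissibility can be checked with polynomials. Let $P_F(t)=\sum_\xi F(\xi)t^{N(\xi)}$, where $N(\xi)$ counts plus signs. An unlike pair, a like pair and a singleton contribute respectively
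$$\alpha=2t,\qquad\beta=1+t^2,\qquad\sigma=1+t,$$
and $\sigma^2=\alpha+\beta$. Call a polynomial *positive of order $d$* if it is a non-negative combination of terms $\alpha^i\beta^j\sigma^k$ with $2i+2j+k=d$.

Suppose $P_F$ has such an expression in which $\alpha^{(d-r)/2}\sigma^r$ has a non-zero coefficient. Spreading each coefficient evenly over the cells of the corresponding shape gives a symmetric function with polynomial $P_F$. This function must be $F$, so $F$ splits.

### 3.1 Nearly balanced orientations

Call an orientation *nearly balanced* if in-degree and out-degree differ by at most two at every vertex. At a vertex of odd degree they then differ by exactly one.

**Corollary 1** *For each fixed $\Delta$, the single-edge chain on the nearly balanced orientations of a loopless graph of maximum degree at most $\Delta$ has mixing time $\Theta(m\log m)$.*

**Proof:** Every weight of radius at most two splits. For $r\le1$, $P_F$ is a multiple of $\alpha^{(d-r)/2}\sigma^r$. For $r=2$, there are $c_1,c_2>0$ such that, with $c=\min\{c_1,c_2\}$,
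$$P_F=\alpha^{d/2-1}(c_1\alpha+c_2\beta)=\alpha^{d/2-1}\big(c\sigma^2+(c_1-c)\alpha+(c_2-c)\beta\big).$$
Doubling does not increase the radius. So every weight of radius one or two is admissible, and Theorem 1 applies. □

The tolerance cannot be reduced. With tolerance one, no edge at a vertex of even degree can ever be reversed.

### 3.2 Sink- and source-free orientations

**Corollary 2** *For each fixed $\Delta$, the Bubley–Dyer chain on the sink- and source-free orientations of a loopless graph with all degrees between $3$ and $\Delta$ has mixing time $\Theta(m\log m)$.*

**Proof:** The weight is the indicator of $|q|\le d-2$. Each non-zero double is constant or of the same form. Constants split, and Section 3.1 covers $d\le4$.

Put $P_d^\pm=\sigma^d\pm(1+t^d)$, so that $P_F=P_d^-$. We show that both $P_d^\pm$ are positive of order $d$. The initial cases are
$$P_1^-=0,\qquad P_2^-=\alpha,\qquad P_3^-=\tfrac32\alpha\sigma,\qquad P_4^-=2\alpha\beta+\tfrac32\alpha^2,$$
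$$P_1^+=2\sigma,\qquad P_2^+=\sigma^2+\beta,\qquad P_3^+=\sigma(2\beta+\tfrac12\alpha),\qquad P_4^+=2\beta^2+2\alpha\beta+\tfrac12\alpha^2 .$$
For $d\ge5$, the identity $1+t^d=\beta(1+t^{d-2})-t^2(1+t^{d-4})$ gives
$$P_d^\pm=\beta P_{d-2}^\pm+\tfrac34\alpha\sigma^{d-2}+\tfrac14\alpha\beta\sigma^{d-4}+\tfrac14\alpha^2P_{d-4}^\mp .$$
This completes the induction, and exhibits the required term $\alpha\sigma^{d-2}$. □

The bound on the minimum degree cannot be lowered, since the chain on a cycle has two states and no moves.

### 3.3 Spin ice

In spin ice, the arrows on a 4-regular graph prefer to have two pointing in and two pointing out at every vertex. A vertex of charge $\pm2$ is a *monopole* [6]. Give each monopole weight $z$, and forbid charges $\pm4$. This is a weight of radius two, so Section 3.1 gives the following.

**Corollary 3** *For every fixed $z>0$, the single-arrow Metropolis chain for this model has mixing time $\Theta_z(m\log m)$ on every loopless 4-regular graph.*

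The chain is completely frozen at $z=0$, so any fixed positive weight for monopoles is enough to restore the optimal order.

## 4 Conclusions and further work

On graphs of bounded degree, the single-edge chain mixes optimally under both the weakest and the strongest symmetric constraints that allow it to move. It does so although conditioning on edges can destroy all decay of correlation.

Our constants grow rapidly with the maximum degree, and we claim nothing when it is unbounded. In that setting we do not improve on the $O(m^3)$ bound of [4]. It would be interesting to know whether any dependence on the degree is necessary.

We have also used symmetry under reversal, and the existence of splittings, in an essential way. Thus the theorem does not cover orientations that are only required to be sink-free, and we have not treated all intermediate tolerances. We expect the same order of mixing whenever each out-degree is confined to an interval containing half the degree in its interior.
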